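\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Deterministic Submodular Maximization over the Integer Lattice:\\ From One Third to One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the maximization of a nonnegative submodular function $f:\{0,\ldots,C\}^n\to\R_+$ that need not have diminishing returns. Gottschalk and Peis gave a deterministic $\frac13$-approximation with $\mathcal O(nC)$ value queries. Niazadeh, Roughgarden and Wang later reached $\frac12$, the best possible constant, with a randomized algorithm.

We give a deterministic $(\frac12-\varepsilon)$-approximation with $\mathcal O(nC\,\varepsilon^{-1}\log\varepsilon^{-1})$ queries. For fixed $\varepsilon$, it has the same asymptotic running time as the $\frac13$-approximation. We then give a deterministic algorithm with ratio $\frac12+\frac1{76n}$ that makes $nC+\mathcal O(n^2\min\{n,C\}\log(C+1))$ queries. This is $(1+o(1))nC$ when $C\gg n^2\log n$, and we show that every deterministic $\frac12$-approximation needs $(\frac12-o(1))nC$ queries in that range. Finally, we observe that no constant ratio is possible on general distributive lattices unless $P=NP$.
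\end{abstract}

\section{Introduction}
Let $[C]=\{0,1,\ldots,C\}$, and let $\land$ and $\lor$ denote the componentwise minimum and maximum. A function $f:[C]^n\to\R$ is \emph{submodular} if
$$f(x)+f(y)\ge f(x\land y)+f(x\lor y)\qquad\text{for all }x,y\in[C]^n.$$
Given a value oracle for a nonnegative submodular function $f$, we study the problem
\begin{equation}\label{SMBIL}
\max\{f(x): x\in[C]^n\},
\end{equation}
which Gottschalk and Peis \cite{GP} call \textsc{Submodular maximization on a bounded integer lattice (SMBIL)}. For $C=1$ it is unconstrained maximization of a submodular set function (USM). Consequently, every constant ratio above $\frac12$ requires exponentially many queries, even with randomization \cite{FMV}.

For $C>1$, submodularity does not restrict the behavior of $f$ along a single coordinate. In particular, it does not imply the diminishing returns (DR) property on which the known reductions to set functions rely. The main theorem of \cite{GP} gives a deterministic $\frac13$-approximation with running time $\mathcal O(nCT)$, where $T$ is the time for one query. As far as we know, no better deterministic guarantee has been published. With randomization, the ratio $\frac12$ can be reached in expectation \cite{NRW}.

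\subsection{Our results}
Table \ref{tab} compares our bounds with the earlier ones.

\emph{Ratio $\frac12-\varepsilon$ in linear time.}
For every fixed $\varepsilon>0$, we replace the ratio $\frac13$ of \cite{GP} by $\frac12-\varepsilon$. The algorithm remains deterministic and the running time remains $\mathcal O(nCT)$ (Theorem \ref{thm:linear}).

\emph{A ratio above $\frac12$.}
We give a deterministic $(\frac12+\frac1{76n})$-approximation (Theorem \ref{thm:half}). Its worst-case ratio thus exceeds the expected ratio of the randomized algorithm. It scans the $n$ coordinate axes once, and the number of all its other queries is polynomial in $n$ and $\log C$.

\emph{Hardness.}
Every deterministic $\alpha$-approximation needs $\alpha n(C+1)-n-1$ queries (Theorem \ref{thm:lower}). So for $C\gg n^2\log n$, Theorem \ref{thm:half} has the optimal constant in the ratio, and its number of queries is optimal up to a factor $2+o(1)$. We do not settle whether $\mathcal O(nC)$ queries give the exact ratio $\frac12$ deterministically for smaller $C$. We also answer negatively a question of \cite{GP} about extending their guarantee to distributive lattices (Theorem \ref{thm:DL}).

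\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
 & Ratio & Deterministic & Queries\\
\midrule
\cite{GP} & $1/3$ & yes & $\mathcal O(nC)$\\
\cite{NRW} & $1/2$ & no & $\mathcal O(nC)$\\
Theorem \ref{thm:linear} & $1/2-\varepsilon$ & yes & $\mathcal O(nC\varepsilon^{-1}\log\varepsilon^{-1})$\\
Theorem \ref{thm:half} & $1/2+1/(76n)$ & yes & $nC+\mathcal O(n^2\min\{n,C\}\log(C+1))$\\
\bottomrule
\end{tabular}
\caption{Algorithms for SMBIL.}\label{tab}
\end{table}

\subsection{Related Work}
Feige, Mirrokni and Vondr\'ak \cite{FMV} gave the first constant approximations for USM. Buchbinder, Feldman, Naor and Schwartz \cite{BFNS} introduced the Double Greedy algorithm, which has ratio $\frac13$ in its deterministic form and $\frac12$ in its randomized form. We use their potential function.

The ratio $\frac13$ was carried over to the integer lattice in \cite{GP} and to continuous boxes by Bian et al.\ \cite{Bian}. Niazadeh, Roughgarden and Wang \cite{NRW} treat each coordinate as a zero-sum game and show that a random choice between two suitable values gives ratio $\frac12$. They state this for continuous boxes, but the argument also applies to $[C]^n$. Lemma \ref{lem:step} and the first assertion of Lemma \ref{lem:two} are discrete forms of their results. For DR-submodular functions see \cite{SY,EN}, and for submodular quadratics on a box see \cite{Du}.

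Buchbinder and Feldman \cite{BF} derandomized Double Greedy for USM with $\mathcal O(n^2)$ queries. They store a distribution over states explicitly and update it by an extreme point of a linear program. A $(\frac12-\varepsilon)$-variant with $\mathcal O(n/\varepsilon)$ queries is also due to them, so Theorem \ref{thm:linear} is not new for $C=1$. We take from their work the idea of advancing a limited number of states together.

Their linear program can be combined directly with the game of \cite{NRW}, although we have not seen this written down. It then has one constraint for each possible value of the optimal coordinate. This yields ratio $\frac12$ with $\mathcal O(nC)$ states and $\mathcal O(n^2C^2)$ queries. Our contribution is to bound the number of states independently of $n$ and $C$ for ratio $\frac12-\varepsilon$, and to exceed $\frac12$ with a single scan of the axes.

Two further tools are adapted from the literature, and we prove both in the form we need. Lemma \ref{lem:round} is iterated rounding in the style of Beck and Fiala \cite{BeckFiala} and Karmarkar and Karp \cite{KK}; see \cite{EPR} for such bounds for monotone matrices. Lemma \ref{lem:perturb} is a lattice version of the sampling lemmas in \cite{FMV,BFNS14}.

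Section \ref{sec:prelim} fixes the notation. Sections \ref{sec:linear} and \ref{sec:half} contain the two algorithms, and Section \ref{sec:hard} contains the hardness results.

\section{Preliminaries}\label{sec:prelim}
We assume $C\ge1$ and count arithmetic operations at unit cost. Logarithms have base $2$.

\subsection{Submodular functions on integer lattices}
Let $\bot=(0,\ldots,0)$ and $\top=(C,\ldots,C)$. We fix an optimal solution $OPT$ of \eqref{SMBIL} and put $M=f(OPT)$. The vector obtained from $x$ by setting its $k$-th entry to $c$ is written $(x|x_k=c)$. For $x\le y$ and $c\le c'$, submodularity applied to $(x|x_k=c')$ and $(y|y_k=c)$ gives
\begin{equation}\label{eq:anti}
f(x|x_k=c')-f(x|x_k=c)\ \ge\ f(y|y_k=c')-f(y|y_k=c).
\end{equation}
Sections \ref{sec:prelim} and \ref{sec:linear} use only the order on $[C]$. They therefore apply to any product of chains with at most $C+1$ elements each, if $0$ and $C$ are read as the ends of the respective chain.

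\subsection{One Double Greedy step}
Let $a\le b$ be vectors and $k$ an index with $a_k=0$ and $b_k=C$. The \emph{profile} of $(a,b,k)$ consists of the following functions on $[C]$:
\begin{align*}
g(c)&=f(a|a_k=c)-f(a), & \varphi(c)&=g(c)+h(c),\\
h(c)&=f(b|b_k=c)-f(b), & d(c)&=g(c)-h(c).
\end{align*}
We have $g(0)=h(C)=0$, and $d$ is non-decreasing by \eqref{eq:anti}. We also define
$$\mu=\max_{c\in[C]}\varphi(c),\qquad \pi(z,o)=2\varphi(z)-\varphi(o)-|d(o)-d(z)|.$$
We think of $\pi(z,o)$ as the payoff for choosing $z$ when the solution we compare with has entry $o$. Note that $\pi(z,z)=\varphi(z)$.

\begin{lemma}\label{lem:step}
Let $a\le x\le b$ and $z\in[C]$.
\begin{itemize}
\item[(i)] $f(x)-f(x|x_k=z)\le\max\{g(x_k)-g(z),\,h(x_k)-h(z)\}$.
\item[(ii)] If the $k$-th entries of $a$, $x$ and $b$ are all set to $z$, the change in $f(a)+2f(x)+f(b)$ is at least $\pi(z,x_k)$.
\end{itemize}
\end{lemma}
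\begin{proof}
If $z\le x_k$, inequality \eqref{eq:anti} for $a\le x$ bounds the left side of (i) by $g(x_k)-g(z)$. If $z>x_k$, inequality \eqref{eq:anti} for $x\le b$ bounds it by $h(x_k)-h(z)$.

For (ii), the sum $f(a)+f(b)$ changes by $\varphi(z)$. Twice the maximum in (i) equals $\varphi(x_k)-\varphi(z)+|d(x_k)-d(z)|$. Subtracting the latter from the former gives $\pi(z,x_k)$.
\end{proof}

\section{Approximating SMBIL in Linear Time}\label{sec:linear}
Algorithm \ref{alg:one} runs $K$ copies of Double Greedy side by side. For the current coordinate, each copy has two candidate values such that a random choice between them has nonnegative expected payoff against every $o$. We round these random choices jointly. Because $d$ is monotone, the total rounding error is comparable to the contribution of only $\mathcal O(\log K)$ copies, however large $C$ is.

To pay for this error, we \emph{exempt} the $\mathcal O(\log K)$ copies with the largest $\mu$ from the rounding and let them maximize $\varphi$. In the analysis, each copy is compared with its own version of $OPT$, altered to agree with the copy wherever it was exempt. Each coordinate is altered in few copies, so little value is lost on average.

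\begin{theorem}\label{thm:linear}
Let $f:[C]^n\to\R_+$ be submodular and $0<\varepsilon\le\frac12$. Algorithm \ref{alg:one} is deterministic and returns a vector $z$ with
$$f(z)\ \ge\ \Big(\frac12-\varepsilon\Big)M+\frac{f(\bot)+f(\top)}4.$$
It makes at most $2Kn(C+1)$ queries, where $K=\mathcal O(\varepsilon^{-1}\log\min\{\varepsilon^{-1},C+1\})$. Its running time is $\mathcal O(KnCT)+n\cdot\mathrm{poly}(K)$, which is $\mathcal O(nCT)$ for fixed $\varepsilon$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:linear}}
For an integer $K\ge2$ put
$$\lambda=\log\min\{K,C+1\}\ge1,\qquad q=\lceil21\lambda\rceil.$$
We choose the smallest $K\ge 2$ with $q\le\varepsilon K$. It satisfies the bound in the theorem.

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Joint Double Greedy for SMBIL}\label{alg:one}
\textbf{Input:} A submodular function $f:[C]^n\to\R_+$ and $\varepsilon\in(0,\frac12]$\;
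\textbf{Output:} A vector in $[C]^n$\;
Set $a^s=\bot$ and $b^s=\top$ for $s=1,\ldots,K$\;
\For{$k=1$ \KwTo $n$}{
 For each $s$, compute the profile of $(a^s,b^s,k)$, which defines $\varphi_s,\mu_s,\pi_s$\;
 Let $E_k$ consist of $q$ indices $s$ with the largest values $\mu_s$\;
 For $s\in E_k$, let $z^s_k$ be a maximizer of $\varphi_s$\;
 For $s\notin E_k$, compute $u_s,v_s,p_s,\delta_s$ by Lemma \ref{lem:two}\;
 Round $(p_s)_{s\notin E_k}$ to $(y_s)_{s\notin E_k}$ by Lemma \ref{lem:round} with $R=3\min_{s\in E_k}\mu_s$\;
 For $s\notin E_k$, set $z^s_k=v_s$ if $y_s=1$ and $z^s_k=u_s$ if $y_s=0$\;
 For each $s$, set $a^s_k=b^s_k=z^s_k$\;
}
\Return{the best of $z^1,\ldots,z^K$}\;
\end{algorithm}

The proof uses three lemmas. The first provides the two candidates. We need, in addition to the guarantee of \cite{NRW}, that their payoffs differ by a monotone function that is bounded in terms of $\mu$.

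\begin{lemma}\label{lem:two}
Given a profile, we can find $u\le v$ in $[C]$ and $p\in[0,1]$ in time $\mathcal O(C)$ such that
$$(1-p)\,\pi(u,o)+p\,\pi(v,o)\ge0\qquad\text{for all }o\in[C].$$
Moreover, $\mu\ge 0$, and $\delta(o):=\pi(v,o)-\pi(u,o)$ is non-decreasing in $o$ with $|\delta(o)|\le3\mu$.
\end{lemma}
\begin{proof}
Call $c$ \emph{admissible} if $g(c)\ge0$ and $h(c)\ge0$, or equivalently $\varphi(c)\ge|d(c)|$. Let $r$ maximize $g$ and let $\ell$ maximize $h$. Put $A=g(r)\ge0$, $B=h(\ell)\ge0$ and $t=A-B$. Since $d$ is non-decreasing,
$$h(r)=h(r)-h(C)\ge g(r)-g(C)\ge0,\qquad g(\ell)=g(\ell)-g(0)\ge h(\ell)-h(0)\ge0.$$
So $\ell$ and $r$ are admissible, and in particular $\mu\ge0$. Consider the points $P(c)=(d(c),\varphi(c))$. With $\alpha=A-g(\ell)\in[0,A]$ and $\beta=B-h(r)\in[0,B]$ we have
$$P(\ell)=(t-\alpha,\ A+B-\alpha),\qquad P(r)=(t+\beta,\ A+B-\beta).$$

Let $(t,\eta)$ be the highest point with abscissa $t$ in the convex hull of the admissible points. If $\alpha+\beta>0$, the segment from $P(\ell)$ to $P(r)$ shows that
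$$\eta\ \ge\ A+B-\frac{2\alpha\beta}{\alpha+\beta}\ \ge\ A+B-\frac{\alpha+\beta}2\ \ge\ \frac{A+B}2.$$
If $\alpha=\beta=0$, then $\eta\ge A+B$. In both cases $2\eta\ge A+B$.

Write $(t,\eta)=(1-p)P(u)+pP(v)$ with $u\le v$ admissible, where either $u=v$ or $P(u)P(v)$ is an edge of the upper hull. The points are already sorted by abscissa, so this takes time $\mathcal O(C)$. Let $\bar\pi(o)=(1-p)\pi(u,o)+p\pi(v,o)$, that is,
$$\bar\pi(o)=2\eta-\varphi(o)-(1-p)|d(o)-d(u)|-p|d(o)-d(v)|.$$
We distinguish three cases.

If $d(o)\ge d(v)$, then $\bar\pi(o)=2\eta-2g(o)+t\ge2\eta-A-B\ge0$.

If $d(o)\le d(u)$, then $\bar\pi(o)=2\eta-2h(o)-t\ge2\eta-A-B\ge0$.

Otherwise $d(o)=(1-\theta)d(u)+\theta d(v)$ for some $\theta\in(0,1)$. We claim that $\varphi(o)\le(1-\theta)\varphi(u)+\theta\varphi(v)$. For admissible $o$, this holds because $P(u)P(v)$ is an edge of the upper hull. For any other $o$,
$$\varphi(o)<|d(o)|\le(1-\theta)|d(u)|+\theta|d(v)|\le(1-\theta)\varphi(u)+\theta\varphi(v).$$
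Both absolute values in $\bar\pi(o)$ are affine in $d(o)$ on the interval $[d(u),d(v)]$. Hence $\bar\pi(o)\ge(1-\theta)\bar\pi(u)+\theta\bar\pi(v)$, which is nonnegative by the first two cases.

Finally,
$$\delta(o)=2\varphi(v)-2\varphi(u)+|d(o)-d(u)|-|d(o)-d(v)|$$
is non-decreasing in $d(o)$, and therefore in $o$. It lies between $(2\varphi-d)(v)-(2\varphi-d)(u)$ and $(2\varphi+d)(v)-(2\varphi+d)(u)$. For admissible $c$ we have $0\le2\varphi(c)\pm d(c)\le3\mu$, so $|\delta(o)|\le3\mu$.
\end{proof}

The second lemma rounds the probabilities for all values of $o$ at once.

\begin{lemma}\label{lem:round}
Let $I$ be a set of at most $K$ indices and $R\ge0$. For $s\in I$, let $\delta_s:[C]\to[-R,R]$ be non-decreasing and let $p_s\in[0,1]$. In time $\mathcal O(KC)+\mathrm{poly}(K)$ we can find $y\in\{0,1\}^I$ with
$$\Big|\sum_{s\in I}(y_s-p_s)\delta_s(o)\Big|\le7\lambda R\qquad\text{for all }o\in[C].$$
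\end{lemma}
\begin{proof}
We may assume $R>0$. We repeatedly use the fact that a vertex of the intersection of a unit cube with $j$ hyperplanes has at most $j$ fractional entries.

Start with $y=p$ and write $W(o)=\sum_sy_s\delta_s(o)$. If $|I|>C+1$, move to a vertex of the set of points in $[0,1]^I$ with the same values $W(0),\ldots,W(C)$. Now at most $\min\{K,C+1\}$ entries are fractional.

We continue in phases. Let $S$ be the set of fractional indices, suppose $m=|S|\ge2$, and put $j=\lfloor m/2\rfloor\ge m/3$. The function $\sigma=\sum_{s\in S}\delta_s$ takes values in $[-mR,mR]$. Cut this range into $j$ intervals of length $2mR/j\le6R$. Their preimages partition $[C]$ into at most $j$ classes, and we select one value in each class. Let $o'$ be the value selected in the class of $o$. All $\delta_s$ are non-decreasing, so
\begin{equation}\label{eq:class}
\sum_{s\in S}|\delta_s(o)-\delta_s(o')|=|\sigma(o)-\sigma(o')|\le6R.
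\end{equation}
Move $(y_s)_{s\in S}$ to a vertex of the set of points in $[0,1]^S$ that preserve $W$ at the selected values. At most $j\le m/2$ entries remain fractional. Each entry changes by at most $1$ and $W(o')$ does not change. By \eqref{eq:class}, $W(o)$ therefore changes by at most $6R$.

After at most $\lambda$ phases, at most one entry is fractional. Rounding it changes $W(o)$ by at most $R$. The total change is at most $(6\lambda+1)R\le7\lambda R$. A phase takes time $\mathcal O(mC)+\mathrm{poly}(m)$, and the initial step is only performed when $C+1<K$. This gives the running time.
\end{proof}

The third lemma bounds the cost of altering $OPT$.

\begin{lemma}\label{lem:perturb}
Let $o^1,\ldots,o^K\in[C]^n$. Suppose that for each $k$, at most $q\le K/2$ indices $s$ have $o^s_k\ne OPT_k$. Then $\sum_{s=1}^Kf(o^s)\ge(K-2q)M$.
\end{lemma}
\begin{proof}
While two of the vectors are incomparable, replace them by their meet and join. This does not increase $\sum_sf(o^s)$, and it preserves the multiset of entries in each coordinate. It strictly increases the bounded integer $\sum_s\|o^s\|_1^2$, so the process ends with a chain $w^1\le\dots\le w^K$.

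Now $w^s_k$ is the $s$-th smallest of the original entries in coordinate $k$. Thus $w^s=OPT$ for $q<s\le K-q$. The other vectors have nonnegative value.
\end{proof}

We can now prove Theorem \ref{thm:linear}. After the algorithm has finished, define
$$o^s_k=\begin{cases}z^s_k&\text{if }s\in E_k,\\ OPT_k&\text{otherwise.}\end{cases}$$
These vectors depend on the whole run. This causes no difficulty, since Lemma \ref{lem:step} holds for every $x$ between $a$ and $b$. For $0\le k\le n$ let
\begin{align*}
\Psi^s_k={}&f(z^s_1,\ldots,z^s_k,0,\ldots,0)+2f(z^s_1,\ldots,z^s_k,o^s_{k+1},\ldots,o^s_n)\\
&+f(z^s_1,\ldots,z^s_k,C,\ldots,C).
\end{align*}

Consider iteration $k$ and put $\mu^*=\min_{s\in E_k}\mu_s\ge0$. Lemma \ref{lem:step}(ii) gives $\Psi^s_k-\Psi^s_{k-1}\ge\pi_s(z^s_k,o^s_k)$. For $s\in E_k$, this payoff is $\varphi_s(z^s_k)=\mu_s\ge\mu^*$. For $s\notin E_k$, it is
$$\pi_s(u_s,OPT_k)+y_s\delta_s(OPT_k)\ \ge\ (y_s-p_s)\,\delta_s(OPT_k)$$
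by Lemma \ref{lem:two}. For these $s$ we also have $|\delta_s|\le3\mu_s\le3\mu^*$, so Lemma \ref{lem:round} applies with $R=3\mu^*$. Hence
$$\sum_{s=1}^K(\Psi^s_k-\Psi^s_{k-1})\ \ge\ q\mu^*-21\lambda\mu^*\ \ge\ 0.$$
Summing over $k$ and applying Lemma \ref{lem:perturb}, we get
$$4\sum_{s}f(z^s)=\sum_s\Psi^s_n\ \ge\ \sum_s\Psi^s_0\ \ge\ K\big(f(\bot)+f(\top)\big)+2(K-2q)M.$$
Dividing by $4K$ and using $q\le\varepsilon K$ proves the guarantee.

Each of the $Kn$ profiles needs at most $2(C+1)$ queries, and the values $f(z^s)$ are among those queried in the last iteration. The running time follows from Lemmas \ref{lem:two} and \ref{lem:round}.\qed

\section{Approximating SMBIL beyond $\frac12$}\label{sec:half}
Algorithm \ref{alg:two} adds two steps before calling Algorithm \ref{alg:one}. It first reduces each coordinate to $\mathcal O(n)$ values. It then tries at most six values for one coordinate. We measure both the loss from the first step and the gain from the second in terms of a single quantity $\Gamma$. The gain covers this loss as well as the error of Algorithm \ref{alg:one} with $\varepsilon=\Theta(1/n)$.

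\begin{theorem}\label{thm:half}
Let $f:[C]^n\to\R_+$ be submodular. Algorithm \ref{alg:two} is a deterministic $(\frac12+\frac1{76n})$-approximation for SMBIL. It runs in time polynomial in $n$ and $C$ and makes
$$nC+\mathcal O\big(n^2\min\{n,C\}\log(C+1)\big)$$
queries.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:half}}
In this section, $g_k,h_k,\varphi_k,d_k$ and $\pi_k$ refer to the profile of $(\bot,\top,k)$. Put
\begin{equation}\label{eq:Delta}
\Delta_k=d_k(C)-d_k(0)=g_k(C)+h_k(0)=\varphi_k(0)+\varphi_k(C)\ \ge\ 0.
\end{equation}
To form the \emph{$j$-partition} of a set of values of coordinate $k$, cut $[d_k(0),d_k(C)]$ into $j$ disjoint intervals of equal length and group the values $c$ by the interval containing $d_k(c)$. Empty classes are omitted, and there is a single class if $\Delta_k=0$. Each class consists of consecutive values of the set, and $d_k$ varies by at most $\Delta_k/j$ on it.

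\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Reduction and branching for SMBIL}\label{alg:two}
\textbf{Input:} A submodular function $f:[C]^n\to\R_+$\;
\textbf{Output:} A vector in $[C]^n$\;
\For{$k=1$ \KwTo $n$}{
 Let $L_k$ consist of $0$, $C$ and one maximizer of $g_k$ from each class of the $72n$-partition of $[C]$\;
}
Set $L=L_1\times\dots\times L_n$ and $\Gamma=\max_k\max_{c\in L_k}\varphi_k(c)$\;
Let $i$ be a coordinate at which $\Gamma$ is attained\;
Let $Z$ consist of $0$, $C$ and one maximizer of $\varphi_i$ from each class of the $4$-partition of $L_i$\;
\For{$z\in Z$}{
 Run Algorithm \ref{alg:one} on $\{x\in L:x_i=z\}$ with $\varepsilon=\frac1{76n}$\;
}
\Return{the best vector found}\;
\end{algorithm}

Since $0,C\in L_k$, equation \eqref{eq:Delta} gives $0\le\Delta_k\le2\Gamma$ for every $k$. Let $x^*$ maximize $f$ on $L$. We first bound the loss from the reduction.

\begin{lemma}\label{lem:kernel}
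$f(x^*)\ge M-\Gamma/36$.
\end{lemma}
\begin{proof}
Start from $OPT$. For $k=1,\ldots,n$ in turn, replace the entry $c=OPT_k$ by the maximizer $c'\in L_k$ of $g_k$ chosen in its class. Then $g_k(c)-g_k(c')\le0$ and
$$h_k(c)-h_k(c')=g_k(c)-g_k(c')+d_k(c')-d_k(c)\le\frac{\Delta_k}{72n}\le\frac{\Gamma}{36n}.$$
By Lemma \ref{lem:step}(i) with $a=\bot$ and $b=\top$, each replacement loses at most $\Gamma/(36n)$. The final vector lies in $L$.
\end{proof}

Next, we show that one of the branches gains a constant fraction of $\Gamma$.

\begin{lemma}\label{lem:branch}
For every $o\in L_i$ there is a value $z\in Z$ with $\pi_i(z,o)\ge\Gamma/9$.
\end{lemma}
\begin{proof}
We omit the index $i$. Let $z'\in Z$ be the maximizer of $\varphi$ chosen in the class of $o$. The set $Z$ also contains a value $z''$ with $\varphi(z'')=\Gamma$. The definition of $\pi$ and \eqref{eq:Delta} give
\begin{align*}
\pi(0,o)+\pi(C,o)&=2\varphi(0)+2\varphi(C)-2\varphi(o)-\Delta=\Delta-2\varphi(o),\\
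\pi(z',o)&\ge\varphi(o)-\Delta/4,\\
\pi(z'',o)&\ge\Gamma-\Delta.
\end{align*}
Therefore $2\pi(0,o)+2\pi(C,o)+4\pi(z',o)+\pi(z'',o)\ge\Gamma$. The coefficients on the left sum to $9$.
\end{proof}

To prove Theorem \ref{thm:half}, put $F=f(\bot)+f(\top)\ge0$. Choose $z$ by Lemma \ref{lem:branch} for $o=x^*_i$, and let $w$ be the output of the corresponding call to Algorithm \ref{alg:one}. The vector $(x^*|x^*_i=z)$ is feasible for that call and has value at most $M$. Theorem \ref{thm:linear}, Lemma \ref{lem:step}(ii) and Lemma \ref{lem:kernel}, in this order, give
\begin{align}
4f(w)&\ge f(\bot|\bot_i=z)+2f(x^*|x^*_i=z)+f(\top|\top_i=z)-4\varepsilon M\notag\\
&\ge F+2f(x^*)+\Gamma/9-4\varepsilon M\notag\\
&\ge 2M+(F+\Gamma/18)-4\varepsilon M.\label{eq:final}
\end{align}

It remains to bound $F+\Gamma/18$ from below. Move from $\bot$ to $x^*$ and from $\top$ to $x^*$ one coordinate at a time. By \eqref{eq:anti},
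$$f(x^*)-f(\bot)\le\sum_kg_k(x^*_k),\qquad f(x^*)-f(\top)\le\sum_kh_k(x^*_k).$$
Adding these yields $2f(x^*)\le F+n\Gamma$. With Lemma \ref{lem:kernel} we obtain
$$2M\ \le\ F+n\Gamma+\Gamma/18\ \le\ 19n\,(F+\Gamma/18).$$
Substituting this into \eqref{eq:final} shows
$$f(w)\ \ge\ \Big(\frac12+\frac1{38n}-\varepsilon\Big)M=\Big(\frac12+\frac1{76n}\Big)M.$$

Finally, we count the queries. All functions $g_k$ are determined by $nC+1$ queries. Once $f(\top)$ is known, one further query gives $h_k$, $d_k$ and $\varphi_k$ at any chosen value. Since $d_k$ is monotone, the class boundaries can be found by binary search. So $L$, $\Gamma$ and $Z$ are obtained with $\mathcal O(n^2\log(C+1))$ further queries.

There are at most six calls to Algorithm \ref{alg:one}. Each has $K=\mathcal O(n\log(C+1))$ and chains with at most $\min\{72n+2,C+1\}$ elements. Together they make $\mathcal O(n^2\min\{n,C\}\log(C+1))$ queries. All steps take time polynomial in $n$ and $C$.\qed

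\section{Hardness}\label{sec:hard}
\subsection{The number of queries is tight for large $C$}
Gottschalk and Peis \cite{GP} note that the dependence on $C$ must be pseudopolynomial already for $n=1$. This alone does not give a bound of order $nC$, because one query can probe all coordinates at once. We obtain such a bound by perturbing the function within the linear constraints imposed by the answers, an idea used for submodular minimization in \cite{GPRW}.

\begin{theorem}\label{thm:lower}
Every deterministic $\alpha$-approximation for SMBIL makes at least $\alpha n(C+1)-n-1$ queries on some instance.
\end{theorem}
\begin{proof}
Run the algorithm on the constant function $f\equiv n$ and suppose it makes $Q$ queries. Let $X$ consist of the queried vectors and the output. Consider the polytope of all nonnegative arrays $(y_{k,c})$, with $1\le k\le n$ and $c\in[C]$, that satisfy
$$\sum_{c\in[C]}y_{k,c}=C+1\quad\text{for all }k,\qquad\sum_{k=1}^ny_{k,x_k}=n\quad\text{for all }x\in X.$$
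It contains the all-ones array, so it has a vertex $y$. This vertex has at most $n+Q+1$ nonzero entries.

The function $f'(x)=\sum_ky_{k,x_k}$ is nonnegative and submodular, and it agrees with $f$ on $X$. The algorithm therefore behaves identically on $f'$ and returns a vector of value $n$. Let $s_k\ge1$ be the number of nonzero entries in row $k$ of $y$. By the Cauchy--Schwarz inequality,
$$\max_xf'(x)=\sum_k\max_cy_{k,c}\ \ge\ \sum_k\frac{C+1}{s_k}\ \ge\ \frac{n^2(C+1)}{n+Q+1}.$$
The guarantee $n\ge\alpha\max_xf'(x)$ now implies $n+Q+1\ge\alpha n(C+1)$.
\end{proof}

\subsection{Distributive lattices}
The integer lattice is the lattice $\cD(P)$ of ideals of a poset $P$ that consists of disjoint chains. It is asked in \cite{GP} whether the approach for functions without the DR property extends to other posets. A short reduction rules out a comparable guarantee in general.

\begin{theorem}\label{thm:DL}
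For every fixed $\gamma>0$, it is NP-hard to approximate the maximum of a nonnegative submodular function on $\cD(P)$ within a factor $|P|^{1-\gamma}$. This holds even if every chain of $P$ has at most two elements.
\end{theorem}
\begin{proof}
Given a graph $(V,E)$, let $P$ have two elements $v^-$ and $v^+$ for each $v\in V$, with $u^-\prec v^+$ whenever $u$ and $v$ are adjacent. For an ideal $S$, put
$$I(S)=\{v\in V: v^+\in S,\ v^-\notin S\},\qquad f(S)=|I(S)|.$$
This is a directed cut function, so it is nonnegative and submodular.

If $v\in I(S)$ and $u$ is adjacent to $v$, then $u^-\in S$. Hence $I(S)$ is independent. Conversely, if $I$ is independent, the ideal $S$ generated by $\{v^+:v\in I\}$ has $I(S)=I$. Since $|P|=2|V|$, the claim follows from the NP-hardness of approximating the independence number within $|V|^{1-\gamma'}$ for every fixed $\gamma'>0$ \cite{Zuckerman}.
\end{proof}

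\end{document}
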